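\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{\bf\large WORST-CASE RATE OF ITERATIVE MARKOVIAN FITTING\\
ON GRAPHS WITH CYCLES: A TWO-SIDED COMPARISON\\ WITH THE GIBBS SAMPLER}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We consider Schr\"odinger bridges with many marginals, placed at the vertices of a finite simple graph $G=(V,E)$ with $n=|V|\geq2$. Let $\cX$ and $\cZ$ be finite sets, $|\cX|\geq 2$. Each vertex $i$ carries a state $x_i\in\cX$, and each edge $e$ carries a midpoint $z_e\in\cZ$. We write $\partial i$ for the set of edges at $i$, $x_A$ for $(x_i)_{i\in A}$, and $x_{-i}$ for $x_{V\setminus\{i\}}$. Marginal and conditional laws are indicated by their arguments. Given positive functions $\psi_{e,i}$, the reference process is
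\[
q(x,z)\propto\prod_{e=ij\in E}\psi_{e,i}(x_i,z_e)\,\psi_{e,j}(x_j,z_e).
\]
Thus $q(x)\propto\prod_eK_e(x_i,x_j)$ with $K_e:=\sum_{z_e}\psi_{e,i}\psi_{e,j}$, and given $x$ the midpoints follow independent bridges $q_e(z_e|x_i,x_j)$. For marginals $\mu=(\mu_i)_{i\in V}$ the problem is
\begin{equation}\label{SB}
\min\bigl\{KL(p\|q):\ p(x_i)=\mu_i(x_i)\ \text{for all } i\in V\bigr\}.
\end{equation}
This is entropic multi-marginal transport with the pairwise cost $-\sum_e\ln K_e$. Zeros in $\mu_i$ are allowed, and $x_i$ then ranges over the support of $\mu_i$. We call a distribution $\pi(x)\propto q(x)\prod_iw_i(x_i)$ with $w_i\geq0$ a \textbf{tilt}. The solution of \eqref{SB} is $p^*=\pi^*(x)q(z|x)$, where $\pi^*$ is the unique tilt with marginals $\mu$ \cite{Csiszar}. So the tilts are exactly the optimal couplings for all possible $\mu$.

Iterative Markovian Fitting (IMF) \cite{Peluchetti,DSBM,CSBM} alternates between a Markov and a reciprocal projection. When $G$ has cycles, the projection onto all Markov fields has no closed form in general. We therefore cut every edge at its midpoint and refit each vertex from the adjacent midpoints:
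\begin{equation}\label{IMF}
p_{k+\frac12}=p_k(z)\prod_{i\in V}p_k(x_i|z_{\partial i}),\qquad p_{k+1}=p_{k+\frac12}(x)\,q(z|x).
\end{equation}
Here $p_0=p_0(x)q(z|x)$, and $p_0(x)$ is any coupling of $\mu$. All iterates have the marginals $\mu$, and no potentials $w_i$ are computed. For a single edge, \eqref{IMF} is the usual IMF with one intermediate time.

Sokolov and Korotin \cite{SK} viewed two-marginal IMF on a finite space as block descent for $KL(\cdot\|p^*)$ and obtained the rate $1-m^3/4$. Their $m$ is a lower bound on the probability of a whole trajectory, so a bound of this kind deteriorates exponentially with the number of variables. In $\mathbb{R}^d$, exponential rates were proved in \cite{GCD} for two strongly or weakly log-concave marginals and a long time horizon. IMF was extended to trees, with a proof of convergence, in \cite{Tree}. For other marginal-preserving nonlinear dynamics, based on exchanges between two samples, rates are known for weakly interacting Ising models \cite{CS} and for independent sets \cite{Hardcore}.

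We ask when the rate of IMF really depends on the number of variables. \textbf{Under a local overlap condition on the bridges, we give a necessary and sufficient condition for a rate that is independent of the graph and of the marginals.} It comes from comparing the nonlinear iteration \eqref{IMF}, in both directions, with the ordinary Gibbs sampler. The overlap is measured by
\[
\alpha_e:=\sum_{z_e}\min_{s,t}q_e(z_e|s,t),\qquad
\Lambda:=\max_i\sum_{e\in\partial i}\ln\frac1{\alpha_e},\qquad
\theta:=\frac1{1+e^{4\Lambda}}.
\]
For fixed edge functions and bounded degrees, $\Lambda$ is bounded. Throughout, $C$ denotes constants that depend only on an upper bound for $\Lambda$, and not on $n$, $\cX$, $\cZ$ or $\mu$. Let $\chi$ and $T$ be the smallest numbers such that, for every tilt $\pi$ and all functions $a_i$ and $f$,
\[
\Var_\pi\sum_ia_i(x_i)\leq\chi\sum_i\Var_\pi a_i,\qquad
\Var_\pi f\leq T\,\cE(f),
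\]
where $\cE(f):=\sum_i\E_\pi\Var_\pi(f|x_{-i})$. The \textbf{susceptibility} $\chi$ is the spectral independence constant of \cite{ALO}, taken over all external fields. The number $T$ is the worst \textbf{relaxation time} of the Gibbs sampler that updates each vertex at rate one. Note that $1\leq\chi\leq\min\{n,T\}$. Also $T<\infty$, because every tilt is within a fixed factor of a product measure.

\begin{theorem}\label{upper}
For all marginals, all initial couplings and all $k\geq0$,
\[
KL(p_k\|p^*)\leq(1-\kappa)^k\,KL(p_0\|p^*),\qquad
\kappa:=\max\Bigl\{\theta^{\chi},\ \frac1{Cn^2T}\Bigr\}.
\]
\end{theorem}

For the converse, let $\rho(\mu)$ be the spectral radius of the differential at $\pi^*$ of the map $p_k(x)\mapsto p_{k+1}(x)$ on couplings of $\mu$, with $\rho(\mu)=0$ if the coupling is unique. Put $g:=1-\sup_\mu\rho(\mu)$.

\begin{theorem}\label{lower}
We have
\[
\frac\theta T\ \leq\ g\ \leq\ C\min\Bigl\{\chi^{-1/2},\ T^{-1/3},\ \frac nT\Bigr\}.
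\]
For every $k\geq1$, the supremum of $KL(p_k\|p^*)/KL(p_0\|p^*)$ over all $\mu$ and all $p_0\neq p^*$ is at least $(1-g)^{2k}$.
\end{theorem}

Let $k^*$ be the least $k$ such that $KL(p_k\|p^*)\leq\frac12KL(p_0\|p^*)$ for all $\mu$ and $p_0$. The theorems give $1/(4g)\leq k^*\leq2/\kappa$, and hence
\begin{equation}\label{main}
\frac1C\max\Bigl\{\chi^{1/2},\ T^{1/3},\ \frac Tn\Bigr\}\ \leq\ k^*\ \leq\ \min\bigl\{2\theta^{-\chi},\ Cn^2T\bigr\}.
\end{equation}
Consider any family of references with bounded $\Lambda$. By \eqref{main}, \textbf{$k^*$ is bounded if and only if $\chi$ is bounded, and this holds if and only if $T$ is bounded}. Likewise, $k^*$ is polynomial in $n$ exactly when $T$ is, and if one of them grows exponentially, so does the other, with the same exponent. These statements concern exact iterations. The lower bounds are for the worst marginals and initial coupling, and do not address a particular start such as the independent coupling.

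In particular, IMF inherits the phase transitions of its reference. Let $\Delta$ be the maximal degree of $G$, and let
\[
\tau:=\max_{e,s,s',t,t'}\tanh\Bigl(\frac14\ln\frac{K_e(s,t)K_e(s',t')}{K_e(s,t')K_e(s',t)}\Bigr)
\]
be the largest Birkhoff contraction coefficient of an edge. The \textbf{Ising reference} with parameter $\beta>0$ has $\cX=\cZ=\{\pm1\}$ and $\psi_{e,i}(s,z)=e^{bsz}$, where $\cosh2b=e^{2\beta}$. For it, $K_e(s,t)\propto e^{\beta st}$ and $\tau=\tanh\beta$.

\begin{corollary}\label{examples}
{\rm(a)} For the Ising reference on the boxes $\{1,\dots,l\}^d$, $d\geq2$, the number $k^*$ is bounded in $l$ if and only if $\beta<\beta_c(d)$, the critical inverse temperature of $\mathbb{Z}^d$.

{\rm(b)} For any reference with $(\Delta-1)\tau<1$, we have $\chi\leq\frac{1+\tau}{1-(\Delta-1)\tau}$. Hence $k^*$ is bounded in terms of $\Lambda$, $\Delta$ and $\tau$.

{\rm(c)} Fix $\Delta\geq3$ and $\beta$ with $(\Delta-1)\tanh\beta>1$. There is $c>0$ such that, for the Ising reference on a uniformly random $\Delta$-regular graph, $k^*\geq e^{cn}$ with probability tending to one.
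\end{corollary}

For Theorem~\ref{upper} we show that a Markov step removes at least as much entropy as a Gibbs update of a random block, taken with respect to a tilt that depends on the current iterate. For Theorem~\ref{lower} we show that fast IMF forces all slowly mixing functions to be nearly additive, and that this fails at a tilt of maximal susceptibility when $\chi$ is large. The starting point is the graph version of \cite[Lemma~1]{SK}.

\begin{lemma}\label{pyth}
We have $KL(p_k\|p^*)-KL(p_{k+1}\|p^*)\geq KL(p_k\|p_{k+\frac12})$. Moreover, for every coupling $\eta$ of $\mu$ and every tilt $\pi$ with the same support as $\pi^*$,
\begin{equation}\label{pyth2}
KL(\eta\|\pi)=KL(\eta\|\pi^*)+KL(\pi^*\|\pi).
\end{equation}
\end{lemma}
\begin{proof}
The bridges are positive, so $p_{k+\frac12}$ and $p^*$ have the same support. On it, $\ln(p_{k+\frac12}/p^*)$ is a function of $z$ plus a sum of functions of $(x_i,z_{\partial i})$. Each of these arguments has the same law under $p_k$ and $p_{k+\frac12}$. Therefore
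\[
KL(p_k\|p^*)=KL(p_k\|p_{k+\frac12})+KL(p_{k+\frac12}\|p^*).
\]
The last term is at least $KL(p_{k+\frac12}(x)\|\pi^*)=KL(p_{k+1}\|p^*)$. Identity \eqref{pyth2} holds because $\ln(\pi^*/\pi)$ is a sum of functions of single vertices.
\end{proof}

Let $A_u$ be a random subset of $V$ that contains each vertex independently with probability $u$. The next lemma uses Doeblin's splitting to find a block of vertices about which the midpoints carry no direct information. It is related to the isolated-vertex dynamics of \cite{BCSV} and to the random-graph coupling of \cite{CS}.

\begin{lemma}\label{block}
There is a probability kernel $\cN(z,\zeta,A|x)$, with $z,\zeta\in\cZ^E$ and $A\subset V$, such that:

{\rm(i)} $z$ has law $q(z|x)$, while $\zeta$ and $A$ are independent of each other and their laws do not depend on $x$;

{\rm(ii)} $z_{\partial i}=\zeta_{\partial i}$ for all $i\in A$, and the number $\cN(z,\zeta,A|x)$ does not depend on $x_A$;

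{\rm(iii)} $A$ stochastically dominates $A_\theta$.
\end{lemma}
\begin{proof}
Put $\gamma_e:=\alpha_e^{-1}\min_{s,t}q_e(\cdot|s,t)$. Independently draw $\zeta_e\sim\gamma_e$ and a set $\omega\subset E$ that contains each $e$ with probability $1-\alpha_e$. For $e\notin\omega$ set $z_e=\zeta_e$. For $e=ij\in\omega$ draw $z_e$ from $(q_e(\cdot|x_i,x_j)-\alpha_e\gamma_e)/(1-\alpha_e)$. Let $V(\omega)$ be the set of endpoints of the edges in $\omega$. Form $U$ by adding to $V(\omega)$ each remaining vertex independently with probability $1/2$, and set $A:=V\setminus U$. The construction reads $x$ only on $V(\omega)\subset U$, so (i) and (ii) hold.

For $W\subset V$ we have
\[
\Pr(U=W)=2^{-n}\prod_e\alpha_e\sum_{\omega:\,V(\omega)\subset W}2^{|V(\omega)|}\prod_{e\in\omega}(\alpha_e^{-1}-1).
\]
Let $i\notin W$. In the sum for $W\cup\{i\}$, split $\omega$ into $\omega\setminus\partial i$ and $\omega\cap\partial i$. Each edge of the second part adds at most two endpoints, so
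\[
\frac{\Pr(U=W\cup\{i\})}{\Pr(U=W)}\leq\prod_{e\in\partial i}\bigl(1+4(\alpha_e^{-1}-1)\bigr)\leq\prod_{e\in\partial i}\alpha_e^{-4}\leq e^{4\Lambda}.
\]
Thus $i\in A$ with probability at least $\theta$, whatever the status of the other vertices. Exposing the vertices one at a time gives (iii).
\end{proof}

For $\eta\ll\pi$ define $H_A(\eta\|\pi):=\E_\eta KL\bigl(\eta(x_A|x_{A^c})\,\|\,\pi(x_A|x_{A^c})\bigr)$. By the chain rule, this is the entropy lost when $x_A$ is resampled from $\pi(x_A|x_{A^c})$, and it increases with $A$.

\begin{lemma}\label{compare}
Let $p=\eta(x)q(z|x)$, where $\eta$ is a coupling of $\mu$. Let $r=r(z)\prod_ir_i(x_i|z_{\partial i})$ be any distribution of this form with the same support as $p^*$. Then there is a tilt $\pi$, with the same support as $\pi^*$, such that $KL(p\|r)\geq\E H_{A_\theta}(\eta\|\pi)$.
\end{lemma}
\begin{proof}
Consider two laws of $(x,z,\zeta,A)$:
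\[
P:=\eta(x)\,\cN(z,\zeta,A|x),\qquad P':=\frac{r(x,z)}{q(z|x)}\,\cN(z,\zeta,A|x).
\]
Their ratio is $p/r$, so $KL(P\|P')=KL(p\|r)$. Condition on $Y:=(z,\zeta,A,x_{A^c})$. By Lemma~\ref{block}(ii), $P(x_A|Y)=\eta(x_A|x_{A^c})$. For the same reason, as a function of $x_A$,
\[
P'(x_A|Y)\propto\frac{r(x,z)}{q(z|x)}\propto q(x)\prod_{i\in A}w_i^\zeta(x_i),\qquad
w_i^\zeta(s):=\frac{r_i(s|\zeta_{\partial i})}{\prod_{e\in\partial i}\psi_{e,i}(s,\zeta_e)}.
\]
Hence $P'(x_A|Y)=\pi^\zeta(x_A|x_{A^c})$, where $\pi^\zeta$ is the tilt with weights $(w^\zeta_i)_{i\in V}$. This tilt depends on neither $A$ nor $x$. The chain rule and Lemma~\ref{block}(i), (iii) give
\[
KL(p\|r)\geq\E_\zeta\E_AH_A(\eta\|\pi^\zeta)\geq\E_\zeta\E H_{A_\theta}(\eta\|\pi^\zeta).
\]
It remains to choose $\zeta$ for which the inner expectation is smallest.
\end{proof}

The following lemma is a form of the passage from spectral to entropic independence due to Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}. We include a proof in our setting.

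\begin{lemma}\label{EI}
For every tilt $\pi$ and every $\eta\ll\pi$, we have $\E H_{A_\theta}(\eta\|\pi)\geq\theta^\chi KL(\eta\|\pi)$.
\end{lemma}
\begin{proof}
Write $\eta_i,\pi_i$ for the laws of $x_i$. We first show that
\begin{equation}\label{subadd}
\sum_iKL(\eta_i\|\pi_i)\leq\chi\,KL(\eta\|\pi).
\end{equation}
For $0\leq t<1$ let $\pi^t$ be the tilt with marginals $m_i^t:=(1-t)\pi_i+t\eta_i$. These are mean parameters of a finite exponential family, so $\ln(\pi^t/\pi)=\sum_ih_i^t(x_i)$ with $h^t$ smooth in $t$. Put
\[
F_1(t):=KL(\pi^t\|\pi),\qquad F_2(t):=\sum_iKL(m_i^t\|\pi_i).
\]
Both functions and their first derivatives vanish at $0$. Let $\ell:=\partial_t\ln\pi^t$ and $b_i:=\partial_t\ln m_i^t=\E_{\pi^t}[\ell|x_i]$, which are centered under $\pi^t$. Differentiation gives $F_1'=\sum_{i,s}(\eta_i-\pi_i)(s)h_i^t(s)$, then $F_1''=\E_{\pi^t}\ell^2$, and
\[
F_2''=\sum_i\E_{\pi^t}b_i^2=\E_{\pi^t}\Bigl[\ell\sum_ib_i\Bigr]\leq\sqrt{F_1''\cdot\chi F_2''}.
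\]
Thus $F_2\leq\chi F_1$. By \eqref{pyth2} for the marginals $m^t$ and by convexity, $F_1(t)\leq KL((1-t)\pi+t\eta\|\pi)\leq KL(\eta\|\pi)$. Letting $t\to1$ proves \eqref{subadd}.

For $i\in A$, the difference $H_A-H_{A\setminus\{i\}}$ is the mean divergence between $\eta(x_i|x_{A^c})$ and $\pi(x_i|x_{A^c})$. A tilt conditioned on $x_{A^c}$ is again a tilt, so \eqref{subadd} gives $\sum_{i\in A}(H_A-H_{A\setminus\{i\}})\leq\chi H_A$. Therefore the polynomial $\Phi(u):=\E H_{A_u}$ satisfies
\[
u\Phi'(u)=\E\sum_{i\in A_u}\bigl(H_{A_u}-H_{A_u\setminus\{i\}}\bigr)\leq\chi\Phi(u).
\]
So $u^{-\chi}\Phi(u)$ is nonincreasing, and $\Phi(1)=KL(\eta\|\pi)$.
\end{proof}

For a tilt $\pi$ we use the norm and inner product of $L^2(\pi)$. Let $\E_i:=\E_\pi[\,\cdot\,|x_{-i}]$, $D_i:=I-\E_i$ and $L:=\sum_iD_i$. The $D_i$ are orthogonal projections, and $\cE(f)=\langle f,Lf\rangle$. Let $\cL$ be the space of \textbf{additive} functions $b=\sum_ib_i(x_i)$, and put $|b|_0^2:=\sum_i\Var_\pi b_i$. Set $B:=e^{2\Lambda}$.

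\begin{lemma}\label{local}
On the support of every tilt, $B^{-1}\leq\pi(x_i|x_{-i})/\pi(x_i)\leq B$. For every $b\in\cL$,
\[
B^{-1}|b|_0^2\leq\cE(b)\leq|b|_0^2,\qquad\|Lb\|\leq B\,|b|_0.
\]
\end{lemma}
\begin{proof}
Average the identity $\ln K_e(s,t)=\ln\psi_{e,i}(s,z)+\ln\psi_{e,j}(t,z)-\ln q_e(z|s,t)$ over $z\sim\gamma_e$. Up to a function of $s$ and a function of $t$, it shows that $\ln K_e(s,t)$ equals $KL(\gamma_e\|q_e(\cdot|s,t))\in[0,\ln(1/\alpha_e)]$. Hence a change of a neighbor $x_j$ changes $\pi(x_i|x_{-i})$ by a factor of at most $\alpha_{ij}^{-2}$. Multiplying over the neighbors gives the first claim. That claim implies $\Var(b_i|x_{-i})\geq B^{-1}\Var b_i$, and the upper bound on $\cE(b)$ is the law of total variance.

Take the $b_i$ centered. For $i\neq j$ we have $\langle D_ib_i,D_jb_j\rangle=-\langle D_j\E_ib_i,b_j\rangle$. This vanishes unless $ij\in E$. If $ij\in E$, then $|D_j\E_ib_i|\leq(\alpha_{ij}^{-2}-1)B\|b_i\|$ pointwise by the previous paragraph. Since $\sum_{e\in\partial i}(\alpha_e^{-2}-1)\leq B-1$, we get $\|Lb\|^2\leq(1+B(B-1))|b|_0^2\leq B^2|b|_0^2$.
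\end{proof}

\begin{lemma}\label{AT}
For every tilt $\pi$ and every $\eta\ll\pi$, we have $KL(\eta\|\pi)\leq Cn^2T\,\E H_{A_\theta}(\eta\|\pi)$.
\end{lemma}
\begin{proof}
Write $H_j:=H_{\{j\}}$ and $\Psi(u,v):=u\ln(u/v)-u+v\geq0$. For $u\geq 0$ and $0<v'\leq Bv$,
\[
\Psi(u,v)\leq2\Psi(u,v')+(1+eB)^2(\sqrt u-\sqrt v)^2.
\]
Indeed, if $u\leq(eB)^2v$, use $\Psi(u,v)\leq(u-v)^2/v$. Otherwise $\Psi(u,v')\geq u\ln\frac u{eBv}\geq\frac12u\ln\frac uv\geq\frac12\Psi(u,v)$.

Let $\tilde\pi_i$ be the law of $x_i$ under $\eta(x_{-i})\pi(x_i|x_{-i})$. Then $\tilde\pi_i\leq B\pi_i$ and $KL(\eta_i\|\tilde\pi_i)\leq H_i$. With $f:=\eta/\pi$,
\[
\sum_s\bigl(\sqrt{\eta_i(s)}-\sqrt{\pi_i(s)}\bigr)^2\leq2\bigl(1-\E_\pi\sqrt f\bigr)\leq2\Var_\pi\sqrt f\leq2T\cE(\sqrt f)\leq2T\sum_jH_j.
\]
The last step is the standard bound $\Var\sqrt f\leq\E[f\ln(f/\E f)]$, applied given $x_{-j}$. Summing the inequality for $\Psi$ over $s$, with $(u,v,v')=(\eta_i(s),\pi_i(s),\tilde\pi_i(s))$, yields $KL(\eta_i\|\pi_i)\leq CT\sum_jH_j$.

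Order the vertices. Apply the last bound to $\eta$ and $\pi$ conditioned on the vertices before $i$, and average under $\eta$. The conditional $H_j$ vanishes for $j<i$ and averages to $H_j$ for $j\geq i$. Summing over $i$, the chain rule gives $KL(\eta\|\pi)\leq CnT\sum_jH_j$. Finally, $\theta H_j\leq\E H_{A_\theta}$ for each $j$.
\end{proof}

We turn to the converse. Fix a tilt $\pi$, which is $\pi^*$ for its own marginals, and take expectations under $p^*=\pi(x)q(z|x)$. For $f=f(x)$ let $d(f)$ be its distance to $\cL$ in $L^2(\pi)$, and define
\[
Mf:=\E[f|z]+\sum_i\bigl(\E[f|x_i,z_{\partial i}]-\E[f|z_{\partial i}]\bigr),\qquad Jf:=\E[Mf|x].
\]
The couplings near $\pi$ are the measures $\pi(1+\epsilon f)$ with $f\perp\cL$. The map \eqref{IMF} is smooth there. Expanding it gives $p_{1/2}=p^*(1+\epsilon Mf+O(\epsilon^2))$, and so, for fixed $k$,
\begin{equation}\label{linear}
p_k=p^*\bigl(1+\epsilon J^kf+O(\epsilon^2)\bigr).
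\end{equation}

\begin{lemma}\label{gap}
The operator $J$ is self-adjoint and nonnegative on $\cL^\perp$. We have $\theta/T\leq g\leq1$, and for every tilt and every $f$,
\begin{equation}\label{P}
g\,d(f)^2\leq\cE(f).
\end{equation}
\end{lemma}
\begin{proof}
Under $p^*$ the $x_i$ are independent given $z$, and the conditional law of $x_i$ depends only on $z_{\partial i}$. So the following subspaces are mutually orthogonal: the functions of $z$, and, for each $i$, the functions of $(x_i,z_{\partial i})$ with zero mean given $z_{\partial i}$. The operator $M$ is the orthogonal projection onto their sum, which contains $\cL$. Thus $J$ is self-adjoint and nonnegative, it fixes $\cL$ pointwise, and $\langle f,f-Jf\rangle=\|f-Mf\|^2$. Consequently $g\leq1$, and $g$ is the best constant in
\[
g\,d(f)^2\leq\|f-Mf\|^2
\]
over all tilts and all $f$. The Efron--Stein inequality, applied given $z$, proves \eqref{P}:
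\[
\|f-Mf\|^2\leq\E\Var(f|z)\leq\sum_i\E\Var(f|x_{-i},z)\leq\cE(f).
\]

For the lower bound on $g$, write $Mf=u_0(z)+\sum_iu_i(x_i,z_{\partial i})$ and use Lemma~\ref{block} with $x\sim\pi$. Given $Y=(z,\zeta,A,x_{A^c})$, the law of $x_A$ is $\pi(x_A|x_{A^c})$, and $Mf$ differs by a constant from $\ell^\zeta:=\sum_iu_i(x_i,\zeta_{\partial i})\in\cL$. The quantity $\mathcal V_A(h):=\E_\pi\Var_\pi(h|x_{A^c})$ increases with $A$, so
\[
\|f-Mf\|^2\geq\E_\zeta\E\,\mathcal V_{A_\theta}(f-\ell^\zeta).
\]
It now suffices to prove $\E\mathcal V_{A_\theta}(h)\geq\frac\theta T\|h\|^2$ for centered $h$. Solve $Lv=h$, so that $\cE(v)\leq T\|h\|^2$. The function $v_A:=\sum_{i\in A}D_iv$ has zero mean given $x_{A^c}$, and
\[
\E\langle h,v_{A_\theta}\rangle=\theta\|h\|^2,\qquad
\E\|v_{A_\theta}\|^2=\theta^2\|h\|^2+\theta(1-\theta)\cE(v)\leq\theta T\|h\|^2.
\]
By Cauchy--Schwarz, $\theta^2\|h\|^4\leq\theta T\|h\|^2\,\E\mathcal V_{A_\theta}(h)$, as required.
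\end{proof}

Inequality \eqref{P} is void for additive functions, whose means IMF conserves. The next two lemmas show that it nevertheless controls their variance, because it holds for all tilts at once.

\begin{lemma}\label{relax}
We have $T\leq5B^4\chi/g$.
\end{lemma}
\begin{proof}
Fix a tilt and a function $f$, and let $b$ be the orthogonal projection of $f$ onto $\cL$. By Lemma~\ref{local} and \eqref{P},
\[
B^{-1}|b|_0^2\leq\cE(b)=\langle Lb,f\rangle+\langle Lb,b-f\rangle\leq|b|_0\sqrt{\cE(f)}+B|b|_0\sqrt{\cE(f)/g}.
\]
Hence $|b|_0^2\leq4B^4\cE(f)/g$, and
\[
\Var f=\Var b+d(f)^2\leq\chi|b|_0^2+\cE(f)/g\leq5B^4\chi\,\cE(f)/g.\qedhere
\]
\end{proof}

\begin{lemma}\label{susc}
We have $\chi\leq C/g^2$.
\end{lemma}
\begin{proof}
Since $g\leq1$, we may assume $\chi>16B^2$.

\emph{An extremal tilt exists.} For a tilt $\pi$ other than a point mass, let $\chi_\pi$ be the maximum of $\E\ell^2$ over $\ell=\sum_ia_i(x_i)$ with $\E a_i=0$ and $\sum_i\E a_i^2=1$. A maximizer satisfies
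\begin{equation}\label{eigen}
\E[\ell|x_i]=\chi_\pi a_i,\qquad i\in V.
\end{equation}
Lemma~\ref{local} gives $\pi(x_{-i}|x_i)\leq B\pi(x_{-i})$, so
\[
(\chi_\pi-1)|a_i|=\bigl|\E[\ell-a_i|x_i]\bigr|\leq B\,\E|\ell-a_i|\leq B(\sqrt{\chi_\pi}+1).
\]
If $\chi_\pi\geq4$, it follows that $|a_i|\leq2B/\sqrt{\chi_\pi}$, where we set $a_i=0$ off the support. The tilts form a compact set, since the $w_i$ may be normalized as probability vectors. Passing to a limit along tilts with $\chi_\pi\to\chi$, we obtain a tilt $\pi$ and centered functions $a_i$ with
\[
\sum_i\E a_i^2=1,\qquad\E\ell^2=\chi,\qquad|a_i|\leq\delta:=2B/\sqrt\chi<1/2.
\]
For a continuous, piecewise smooth $\phi$ we have $\|D_i\phi(\ell)\|^2\leq\E(\phi(\ell)-\phi(\ell-a_i))^2$. Since $\ell-a_i$ does not depend on $x_i$ and $\E_ia_i^2\leq B\,\E a_i^2$, summing over $i$ gives
\begin{equation}\label{chain}
\cE(\phi(\ell))\leq B\,\E\sup_{|u-\ell|\leq2\delta}\phi'(u)^2.
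\end{equation}

\emph{At this tilt, $\ell$ is rarely near zero.} Put $S:=\sum_ia_i^2\in\cL$. For $b\in\cL$ consider the tilts $\pi_t\propto e^{tb}\pi$, $t\in\mathbb{R}$. The function $\Var_{\pi_t}\ell-\chi\sum_i\Var_{\pi_t}a_i$ is nonpositive and vanishes at $t=0$. Its derivative there is $\langle\ell^2-\chi S,b\rangle$, which must therefore be zero. So $\chi S$ is the orthogonal projection of $\ell^2$ onto $\cL$. By \eqref{P} and \eqref{chain},
\[
\|\ell^2-\chi S\|^2\leq\cE(\ell^2)/g\leq16B\chi/g.
\]
By Lemma~\ref{local}, $\|LS\|^2\leq B^2\sum_i\E a_i^4\leq B^2\delta^2=4B^4/\chi$. Hence $R:=\ell^2-\chi(S-LS)$ satisfies $\|R\|^2\leq40B^4\chi/g$. On the other hand, $S-LS=\sum_i\E_ia_i^2\geq1/B$ pointwise. Put $\sigma:=\sqrt{\chi/(4B)}$. If $|\ell|<\sigma$, then $|R|\geq3\chi/(4B)$, so Chebyshev's inequality gives
\[
\varepsilon:=\pi(|\ell|<\sigma)\leq\frac C{g\chi}.
\]

\emph{This creates a bottleneck.} If $\varepsilon>1/2$, then $\chi\leq C/g$ and we are done. Otherwise let $\phi(u):=\max\{-\sigma/2,\min\{u,\sigma/2\}\}$. Our assumption on $\chi$ gives $2\delta<\sigma/2$, so $\cE(\phi(\ell))\leq B\varepsilon$ by \eqref{chain}. Also $\E[\ell\phi(\ell)]\geq\sigma^2/4$ and $\E\ell=0$. By Cauchy--Schwarz and Lemma~\ref{relax},
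\[
\frac\chi{256B^2}=\frac{\sigma^4}{16\chi}\leq\Var\phi(\ell)\leq TB\varepsilon\leq\frac{5B^5\chi}g\cdot\frac C{g\chi}.
\]
This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\eta:=p_k(x)$, and let $\pi$ be the tilt given by Lemma~\ref{compare} for $r=p_{k+\frac12}$. By Lemmas \ref{pyth}, \ref{compare}, \ref{EI} and \ref{AT},
\[
KL(p_k\|p^*)-KL(p_{k+1}\|p^*)\geq\E H_{A_\theta}(\eta\|\pi)\geq\kappa\,KL(\eta\|\pi).
\]
Although $\pi$ need not equal $\pi^*$, identity \eqref{pyth2} gives $KL(\eta\|\pi)\geq KL(\eta\|\pi^*)=KL(p_k\|p^*)$.
\end{proof}

The same proof covers the algorithm of \cite{SK}, with one edge and $N\geq1$ intermediate times. Take $z$ to be the state at any one of these times. The descent inequality of Lemma~\ref{pyth} holds as before, now with the laws of consecutive pairs. The $(x_0,z,x_1)$-marginal of the Markov projection has the form required in Lemma~\ref{compare}, and passing to this marginal only decreases $KL(p_k\|p_{k+\frac12})$. Since $\chi\leq2$, we get the rate $1-\alpha^8/4$ for all marginals, where $\alpha$ is the overlap of $z$. In the notation of \cite{SK}, $\alpha^8\geq\varepsilon_q^8\geq m^3$, so their theorem is recovered.

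\begin{proof}[Proof of Theorem \ref{lower}]
The lower bound on $g$ is in Lemma~\ref{gap}. Lemma~\ref{susc} gives $g\leq C\chi^{-1/2}$. Lemma~\ref{relax} and $\chi\leq n$ give $g\leq Cn/T$. The two lemmas together give $T\leq C/g^3$.

For the last claim, fix $\mu$ with more than one coupling. Let $f\perp\cL$ be an eigenvector of $J$ with eigenvalue $\rho(\mu)$, and start from $p_0=p^*(1+\epsilon f)$. By \eqref{linear}, $KL(p_k\|p^*)=\frac12\epsilon^2\rho(\mu)^{2k}\|f\|^2+O(\epsilon^3)$. So the ratio to $KL(p_0\|p^*)$ tends to $\rho(\mu)^{2k}$ as $\epsilon\to0$. Take the supremum over $\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
Let $I^G_{ij}$ be the supremum of the total variation distance between $\pi(x_j|x_i=s)$ and $\pi(x_j|x_i=s')$ over all tilts and all $s,s'$ in the support of $\pi_i$. In particular $I^G_{ii}=1$. Taking oscillations in \eqref{eigen} gives $\chi_\pi\osc a_i\leq\sum_jI^G_{ij}\osc a_j$. Hence $\chi\leq\max_i\sum_jI^G_{ij}$.

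(a) Ding, Song and Sun \cite[Theorem~1.1]{DSS} proved that in a ferromagnetic Ising model the difference $\E[x_j|x_i=1]-\E[x_j|x_i=-1]$ is largest when all external fields vanish. Infinite fields are allowed. The difference is nonnegative by the FKG inequality, so $I^G_{ij}\leq\E_q[x_ix_j]$. Testing the definition of $\chi$ with $a_i=x_i$, we obtain
\[
\frac1n\sum_{i,j}\E_q[x_ix_j]\leq\chi\leq\max_i\sum_j\E_q[x_ix_j].
\]
By Griffiths' inequalities, correlations increase with the domain. So both sides tend, as $l\to\infty$, to the sum $\sum_{j\in\mathbb{Z}^d}\E[x_0x_j]$ for the zero-field model with free boundary conditions. This sum is finite for $\beta<\beta_c(d)$ \cite{ABF} and infinite for $\beta\geq\beta_c(d)$ \cite{Simon}. Since $\Lambda$ is bounded in $l$, the claim follows from \eqref{main}.

(b) We use the vertex-splitting idea of Weitz \cite{Weitz}, as applied to influences in \cite{CLV}. Conditioning on $x_i=s$ gives a tilt on $G-i$ in which each neighbor $v$ has the extra weight $K_{iv}(s,\cdot)$. Replace $s$ by $s'$ at one neighbor at a time. Reweighting a probability vector by a function whose maximum is at most $D$ times its minimum moves it by at most $\tanh(\frac14\ln D)$ in total variation. So each replacement moves the law of $x_v$ by at most $\tau$, and it preserves the conditional law given $x_v$. Therefore $I^G_{ij}\leq\tau\sum_{v\sim i}I^{G-i}_{vj}$ for $j\neq i$. Iterating this bound gives a sum over self-avoiding walks, and
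\[
\chi\leq1+\sum_{r\geq1}\Delta(\Delta-1)^{r-1}\tau^r=\frac{1+\tau}{1-(\Delta-1)\tau}.
\]

(c) In this regime the zero-field Gibbs sampler on a random $\Delta$-regular graph has mixing time $e^{\Omega(n)}$ with probability tending to one \cite{GM,DM}; see also \cite[\S1]{MS}. Since $\min_xq(x)\geq e^{-O(n)}$, that mixing time is $O(n^2T)$ single-vertex updates. Hence $T\geq e^{\Omega(n)}$, and \eqref{main} completes the proof.
\end{proof}

\end{document}
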